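# Kolmogorov Widths and the Mesh Independent Complexity of Lipschitz Vector Convex Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a solvable vector convex inequality in a Hilbert space whose scalarized subgradients lie in a bounded set with Kolmogorov widths $d_0\ge d_1\ge\cdots$. We give an algorithm that reaches a prescribed residual $\varepsilon$ after at most
$$1+115\sum_{j\ge1}\ln_+\frac{80\rho\, d_{j-1}}{\varepsilon\sqrt j}$$
evaluations of the function and a subgradient, where $\rho$ is the initial distance to the solution set. The algorithm knows neither $\rho$ nor the widths. For every sequence of widths, this bound is optimal in the worst case up to its two numerical constants, even among randomized methods. As the tolerances tend to zero, the iterates converge strongly to the nearest solution. The bound passes to all solvable Galerkin discretizations, each with its own $\rho$. If $d_j=O(j^{-s})$, then the residual after $N$ evaluations is $O(N^{-s-1/2})$, and under Slater's condition so is the error in norm.

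**Keywords** Kolmogorov widths · Mesh independence · Oracle complexity · Strong convergence · Vector convex functions

## 1 Introduction

We study how many evaluations of a function and a subgradient are needed to solve a vector convex inequality over a closed and convex subset of a Hilbert space. Robinson [1] extended Polyak's subgradient method [2] to such inequalities. Bello Cruz and Lucambio Pérez [3] combined Robinson's step with a projection of Haugazeau's type (see [4, 5]) and obtained strong convergence to the solution nearest to the starting point. One of their reasons for working in infinite dimensions was the Mesh Independence Principle [6], according to which the behavior of a method in the Hilbert space should predict its behavior on fine discretizations. They did not quantify this prediction. We ask for the best possible mesh independent bound.

Two bounds are classical. Let $L$ bound the subgradients, let $\rho$ be the initial distance to the solution set, and let $\varepsilon$ be the required residual. Subgradient methods, including those of [1, 3], need $O(L^2\rho^2/\varepsilon^2)$ evaluations on every mesh. Cutting plane methods need $O(n\ln(L\rho/\varepsilon))$ evaluations on a mesh with $n$ unknowns; see [7–9]. Each bound is sharp in its own regime [7], but neither reflects the structure of problems in function spaces. In optimal control, for example, the subgradients solve an adjoint equation, and hence they are well approximated by spaces of low dimension.

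This property is measured by the Kolmogorov widths $d_0\ge d_1\ge\cdots$ of a bounded set $G$ containing the scalarized subgradients. We prove that the worst-case number of evaluations, over all solvable problems with given widths and initial distance at most $\rho$, lies between
$$1+\tfrac15\,\mathcal N\Big(\frac{\rho}{15\varepsilon}\Big)\quad\text{and}\quad 1+115\,\mathcal N\Big(\frac{80\rho}{\varepsilon}\Big),\qquad\text{where }\ \mathcal N(t)=\sum_{j\ge1}\ln_+\frac{t\,d_{j-1}}{\sqrt j}$$
(Theorems 4.1 and 5.1). The same holds for nonsmooth convex minimization (Theorem 4.4 and Remark 5.1).

Both classical bounds are special cases. For widths of order $j^{-s}$ with $s>0$, the complexity is of order $\varepsilon^{-2/(2s+1)}$. This is smaller than $\varepsilon^{-2}$. It is also smaller than $\varepsilon^{-1/s}$, the dimension needed merely to approximate the subgradients within $\varepsilon$.

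The upper bound is attained by one algorithm, whose only parameters are its tolerances. It retains the strong convergence established in [3]. For polynomially decaying widths and under Slater's condition, its rate of strong convergence is optimal (Theorem 4.2 and Proposition 5.1). It satisfies a mesh independence principle for consistent Galerkin schemes (Theorem 4.3). Moreover, for each bounded symmetric convex set $G$, it matches, up to constants, every power-type complexity bound achieved by any method designed for that set (Corollary 5.1). To our knowledge, neither the formula nor a method that adapts to it was known.

The proposed method is a dimension-free version of the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [8], and Lemma 2.2 adapts their volume argument. We replace the volume with a Gaussian relative entropy, and we pass to a cone in order to remove the unknown scale. A regularized volumetric potential was used in finite dimensions in [10]. Log-determinants of Gram matrices appear in mistake and regret bounds for online learning [11, 12], and determinants are compared with widths in [13]. Adaptive subgradient methods [14] also exploit the spectrum of the subgradients, but their worst-case guarantee remains of order $N^{-1/2}$. The rate $N^{-1/2}$ in norm for Haugazeau-type methods under an error bound goes back to Pang [15].

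Our lower bounds use the bisection functions of [7] and the disclosure of random signs from [16]. Related lower bounds by shattering are given in [17]. Classes in which the domain and the regularity are described by unrelated norms are the subject of a question of Guzmán [18].

## 2 Preliminary

Throughout, $\mathcal H$ is a real Hilbert space, $C\subseteq\mathcal H$ is closed and convex, and $P_C$ is the projection onto $C$. The cone $K\subset\mathbb R^m$ is closed, convex and pointed, $K^*$ is its positive dual cone, and $v\preceq v'$ means $v'-v\in K$. The function $F:\mathcal H\to\mathbb R^m$ is continuous and convex with respect to $\preceq$. The problem is to
$$\text{find }x\in C\text{ such that }F(x)\preceq0. \tag{1}$$
Its solution set $S^*$ is assumed to be nonempty. We fix $x^0\in C$ and write $x^*:=P_{S^*}(x^0)$ and $\rho:=\|x^*-x^0\|$. The *residual*
$$\varphi(x):=\operatorname{dist}(F(x),-K)=\max\{\langle w,F(x)\rangle: w\in K^*,\ \|w\|\le1\}$$
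is continuous and convex.

A *call* to the oracle at $y\in C$ returns $F(y)$ and a subgradient $U(y)$, that is, a continuous linear operator with $F(y)+U(y)(x-y)\preceq F(x)$ for all $x$. Robinson's set
$$H(y):=\{x\in\mathcal H: F(y)+U(y)(x-y)\preceq0\}$$
is closed and convex, and contains $S^*$. If $\varphi(y)>0$, then $w:=P_{K^*}(F(y))/\varphi(y)$ is a unit vector with $\langle w,F(y)\rangle=\varphi(y)$. Setting $g(y):=U(y)^*w$, we get
$$\langle g(y),y-x\rangle\ge\varphi(y)\qquad\forall x\in H(y). \tag{2}$$
In particular, $g(y)\ne0$. Our standing hypothesis is the following Lipschitz condition.

**(H)** A bounded set $G\subset\mathcal H$ contains $U(y)^*w$ for all $y\in C$ and all unit vectors $w\in K^*$.

In [3], $\partial F$ is assumed to be bounded on bounded sets. This implies (H) when $C$ is bounded, in particular after $C$ is intersected with a ball around $x^0$ that contains a solution.

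The *Kolmogorov widths* of $G$ are
$$d_n:=\inf_{\dim V\le n}\ \sup_{g\in G}\operatorname{dist}(g,V),\qquad n=0,1,\dots,$$
where $V$ runs over linear subspaces; see [19]. We put $L:=d_0=\sup_{g\in G}\|g\|$, $\ln_+t:=\ln\max\{t,1\}$, and
$$\mathcal N(t):=\sum_{j\ge1}\ln_+\frac{t\,d_{j-1}}{\sqrt j}. \tag{3}$$
The terms are nonincreasing in $j$, and only finitely many are nonzero. Comparison with an integral gives
$$\sum_{j\ge1}\ln_+(\theta/j)\le\theta\qquad\forall\theta\ge0. \tag{4}$$
Consequently, for $s\ge0$,
$$d_{j-1}\le\kappa j^{-s}\ \ \forall j\ge1\quad\Longrightarrow\quad\mathcal N(t)\le(s+\tfrac12)(\kappa t)^{2/(2s+1)}. \tag{5}$$
Thus $\mathcal N(t)\le L^2t^2/2$ always, and $\mathcal N(t)\le n\ln_+(Lt)$ when $\dim\mathcal H=n$.

*Example 2.1* Let $\Omega=(0,1)^\nu$ with $\nu\le3$, and $\mathcal H=L^2(\Omega)$. Let $y_x\in H^1_0(\Omega)$ solve $-\Delta y_x=x$, so that $\|y_x\|_{H^2}\le c\|x\|$. For $\psi$ continuous on $\overline\Omega$, the pointwise state constraint $y_x\le\psi$ is Problem (1) with $K=\mathbb R_+$ and $F(x)=\max_{\overline\Omega}(y_x-\psi)$. The oracle returns one of the functionals $x\mapsto y_x(\xi)$, and we let $G$ be the set of these functionals.

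Nodal interpolation on a uniform mesh of size $h$ approximates $y_x$ uniformly within $ch^{2-\nu/2}\|y_x\|_{H^2}$; see [20]. Hence $G$ lies within $ch^{2-\nu/2}$ of a space of dimension $O(h^{-\nu})$. So (5) applies with $s=2/\nu-1/2$, and $\mathcal N(t)=O(t^{\nu/2})$.

The following criterion for strong convergence is well known.

**Proposition 2.1** *If $y^j\in C$, $\varphi(y^j)\to0$ and $\limsup_j\|y^j-x^0\|\le\rho$, then $\{y^j\}$ converges strongly to $x^*$.*

*Proof* By weak lower semicontinuity, every weak cluster point is a solution at distance at most $\rho$ from $x^0$, and so it equals $x^*$. Then $y^j-x^0$ converges weakly to $x^*-x^0$ with $\|y^j-x^0\|\to\rho$, which gives strong convergence. □

We write $a\otimes a$ for the operator $z\mapsto\langle a,z\rangle a$. Traces are taken only of finite-rank operators, and determinants only of finite-rank perturbations of the identity, so matrix inequalities apply. We will use Fischer's inequality: the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks; see [21].

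**Lemma 2.1** *Let $g_1,\dots,g_n\in\{\theta g:\theta\in[0,1],\ g\in G\}$ and $M:=\frac1n\sum_ig_i\otimes g_i$. Then, for all $t>0$,*
$$\ln\det(I+t^2M)\le\frac n{16}+4\,\mathcal N(4t).$$

*Proof* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M$, completed with zeros. At most $n$ of them are nonzero. If $\dim V\le j-1$, then $\operatorname{tr}(P_VMP_V)\le\mu_1+\dots+\mu_{j-1}$. Therefore,
$$j\mu_{2j-1}\le\sum_{i\ge j}\mu_i\le\operatorname{tr}M-\operatorname{tr}(P_VMP_V)=\frac1n\sum_{i=1}^n\operatorname{dist}(g_i,V)^2.$$
It follows that $\mu_{2j}\le\mu_{2j-1}\le d_{j-1}^2/j$. Since $\ln(1+\tau)\le\frac1{16}+\ln_+(16\tau)$ for $\tau\ge0$, we obtain
$$\ln\det(I+t^2M)\le\frac n{16}+2\sum_{j\ge1}\ln_+\frac{16t^2d_{j-1}^2}{j}=\frac n{16}+4\,\mathcal N(4t).\qquad\square$$

Next we define the points at which the oracle will be called. Let $D$ be a closed and convex cone in a Hilbert space $Z$, and let $A$ be a finite set of nonzero vectors of $Z$. A pair $(z,\Sigma)$ is *admissible* for $A$ if $z\in D$, the operator $\Sigma$ is self-adjoint and positive definite, $\Sigma-I$ has finite rank, and
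$$\langle a,z\rangle+\langle a,\Sigma a\rangle^{1/2}\le0\qquad\forall a\in A.$$
The last condition says that the ellipsoid $\{z+\Sigma^{1/2}v:\|v\|\le1\}$ lies in all the halfspaces $\langle a,\cdot\rangle\le0$. The *cost* of the pair is
$$\|z\|^2+\Psi(\Sigma),\qquad\Psi(\Sigma):=\operatorname{tr}(\Sigma-I)-\ln\det\Sigma\ge0,$$
and $\Phi(A)$ denotes the infimum of the cost over all admissible pairs.

**Proposition 2.2** *Suppose that $\hat z\in D$ satisfies $\langle a,\hat z\rangle<0$ for all $a\in A$. Then the infimum $\Phi(A)$ is attained, and*
$$\Phi(A)\le\|\hat z\|^2+\ln\det\Big(I+\sum_{a\in A}\frac{a\otimes a}{\langle a,\hat z\rangle^2}\Big). \tag{6}$$

*Proof* Let $\hat\Sigma$ be the inverse of the operator in (6). For $b=a/\langle a,\hat z\rangle$, we have $\langle b,\hat\Sigma b\rangle\le\langle b,(I+b\otimes b)^{-1}b\rangle\le1$. Thus $(\hat z,\hat\Sigma)$ is admissible, and (6) follows from $\operatorname{tr}(\hat\Sigma-I)\le0$.

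Let $E:=\operatorname{span}A$. Replacing an admissible $\Sigma$ by its diagonal block on $E$, extended by the identity on $E^\perp$, preserves the constraints. By Fischer's inequality and $\Psi\ge0$, it does not increase the cost. Writing that block as $B^2$, with $B$ positive definite on $E$, we arrive at
$$\min\ \|z\|^2+\operatorname{tr}(B^2-I)-2\ln\det B\quad\text{s.t.}\quad z\in D,\ \ \langle a,z\rangle+\|Ba\|\le0\ \ \forall a\in A. \tag{7}$$
The constraints are closed, convex and consistent, and the objective is lower semicontinuous and strongly convex. Hence (7) has a unique solution. □

We call the first component $z(A)$ of this solution the *center* of $A$. It satisfies $\langle a,z(A)\rangle<0$ for all $a\in A$. Note that $z(\emptyset)=0$ and $\Phi(\emptyset)=0$. The next lemma shows that cutting off the center raises $\Phi$ by an absolute constant.

**Lemma 2.2** *If $A$ has a center, $a\ne0$ and $\langle a,z(A)\rangle\ge0$, then $\Phi(A\cup\{a\})\ge\Phi(A)+\frac15$.*

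*Proof* Let $(z,\Sigma)$ be optimal for $A$, with $z=z(A)$. Let $(z',\Sigma')$ be admissible for $A\cup\{a\}$, with cost $\Phi'$. We work in a finite-dimensional subspace containing $A$, $a$, $z$, $z'$ and the ranges of $\Sigma-I$ and $\Sigma'-I$. Define
$$T:=\Sigma^{1/2},\quad\Lambda:=(T^{-1}\Sigma'T^{-1})^{1/2},\quad\bar z:=\frac{z+z'}2,\quad h:=\frac{z'-z}2,$$
and let $\omega$ be the least eigenvalue of $\Lambda$. Then $\Sigma'=T\Lambda^2T$, and
$$\|Tb\|\le-\langle b,z\rangle,\qquad\|\Lambda Tb\|\le-\langle b,z'\rangle\qquad\forall b\in A. \tag{8}$$
It suffices to find a pair admissible for $A$ whose cost is at most $\frac12(\Phi(A)+\Phi')-\ln\frac98$. Indeed, this gives $\Phi'\ge\Phi(A)+2\ln\frac98>\Phi(A)+\frac15$.

Suppose first that $\omega\le\frac12$, and take $\Sigma_1:=\frac14T(I+\Lambda)^2T$. The pair $(\bar z,\Sigma_1)$ is admissible by (8) and the triangle inequality. The numbers $\|\bar z\|^2$ and $\operatorname{tr}\Sigma_1$ do not exceed the averages of the corresponding numbers for the two given pairs. Moreover,
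$$\frac{\det\Sigma_1}{\sqrt{\det\Sigma\det\Sigma'}}=\det\Big(\tfrac14(I+\Lambda)^2\Lambda^{-1}\Big)\ge\frac{(1+\omega)^2}{4\omega}\ge\frac98,$$
because every eigenvalue of $\frac14(I+\Lambda)^2\Lambda^{-1}$ is at least one. So this pair has the required cost.

Suppose now that $\omega>\frac12$, and take $\Sigma_2:=T\Lambda T+h\otimes h$. For $b\in A$, (8) gives $\langle b,\bar z\rangle\le0$ and
$$\langle b,\bar z\rangle^2-\langle b,h\rangle^2=\langle b,z\rangle\langle b,z'\rangle\ge\|Tb\|\,\|\Lambda Tb\|\ge\langle b,T\Lambda Tb\rangle.$$
Hence $(\bar z,\Sigma_2)$ is admissible. By the parallelogram law and the positive semidefiniteness of $(I-\Lambda)^2$,
$$\|\bar z\|^2+\operatorname{tr}\Sigma_2=\|\bar z\|^2+\|h\|^2+\operatorname{tr}(T\Lambda T)\le\tfrac12\big(\|z\|^2+\|z'\|^2+\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'\big).$$
The new constraint and $\langle a,z\rangle\ge0$ yield
$$0<\|\Lambda Ta\|\le-\langle a,z'\rangle\le-2\langle a,h\rangle\le2\|\Lambda Ta\|\,\|\Lambda^{-1}T^{-1}h\|.$$
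Thus $\|\Lambda^{-1}T^{-1}h\|\ge\frac12$, and
$$\frac{\det\Sigma_2}{\sqrt{\det\Sigma\det\Sigma'}}=1+\|\Lambda^{-1/2}T^{-1}h\|^2\ge1+\frac\omega4>\frac98.$$
Again the pair has the required cost. □

## 3 The Algorithm

**Algorithm B**

*Initialization step.* Take $x^0\in C$ and positive tolerances $\varepsilon_1,\varepsilon_2,\dots$. Set $Q_0:=C$.

*Iterative step $k\ge1$.* Set $\varepsilon:=\varepsilon_k$, $p:=P_{Q_{k-1}}(x^0)$ and $r:=\|p-x^0\|$. Call the oracle at $p$, and set $Q:=Q_{k-1}\cap H(p)$. If $\varphi(p)\le\varepsilon$, end the step with $x^k:=p$ and $Q_k:=Q$. Otherwise, define
$$\sigma:=\frac{\varepsilon}{\|g(p)\|},\qquad J(x,u):=(x-p,\ u-r,\ \sigma)\in Z:=\mathcal H\times\mathbb R\times\mathbb R,$$
$$D:=\operatorname{cl}\{\tau J(x,u):\tau\ge0,\ x\in C,\ u\ge\|x-x^0\|\},\qquad A:=\{(0,0,-1)\},$$
and repeat the following loop.

1. Compute $z(A)$ and write it as $\tau J(y,u)$ with $\tau>0$. Call the oracle at $y$, and replace $Q$ by $Q\cap H(y)$.
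2. Add to $A$ the vector
$$a:=\big(g(y),\ 0,\ \langle g(y),p-y\rangle/\sigma\big)\quad\text{if }\varphi(y)>\varepsilon, \tag{9}$$
$$a:=\big(0,\ 1,\ (r-\|y-x^0\|)/\sigma\big)\quad\text{if }\varphi(y)\le\varepsilon. \tag{10}$$
3. If some point $y'$ examined in this loop satisfies $\varphi(y')\le\varepsilon$ and $\|y'-x^0\|\le\operatorname{dist}(x^0,Q)$, end the step with $x^k:=y'$ and $Q_k:=Q$.

Since $(0,0,-1)\in A$, the center has a positive last coordinate whenever it exists. It is then of the form $\tau J(y,u)$ with $y\in C$ and $u\ge\|y-x^0\|$, because the set of such pairs $(y,u)$ is closed. The vectors (9) and (10) satisfy, respectively,
$$\langle a,J(x,u')\rangle=\langle g(y),x-y\rangle\qquad\text{and}\qquad\langle a,J(x,u')\rangle=u'-\|y-x^0\|. \tag{11}$$
So each added vector is nonzero and has a nonnegative inner product with the current center.

## 4 Convergence Analysis

We begin with the estimate that limits the length of the loop. In its statement, $*$ stands for an arbitrary real number.

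**Lemma 4.1** *Let $\varepsilon/L\le\sigma\le\Delta$. Let $A$ consist of $n$ vectors, obtained from $\{(0,0,-1)\}$ by successively adding vectors of the form $(g,0,*)$ with $g\in G$, or $(0,1,*)$, each having a nonnegative inner product with the current center. Suppose that $\zeta=(\zeta_1,\zeta_2,\sigma)\in D$ satisfies $\|\zeta_1\|\le\frac32\Delta$ and $|\zeta_2|\le\Delta$. Suppose also that $\langle a,\zeta\rangle\le-\varepsilon/2$ for the vectors of the first form, and $\langle a,\zeta\rangle\le-\varepsilon/(2L)$ for those of the second. Then $A$ has a center, and*
$$n\le115\,\mathcal N(80\Delta/\varepsilon).$$

*Proof* The center exists by Proposition 2.2. Applying Lemma 2.2 $n$ times, starting from the empty set, we get $\Phi(A)\ge n/5$.

Put $\theta:=L\Delta/\varepsilon\ge1$. For $a\in A$, let $b=(b_1,b_2,b_3):=a/|\langle a,\zeta\rangle|$. Then $\frac\varepsilon2b_1\in[0,1]G$ and $\Delta|b_2|\le2\theta$, and at least one of $b_1,b_2$ vanishes. From $\langle b,\zeta\rangle=-1$ we obtain $\sigma|b_3|\le1+3\theta\le4\theta$. Since $\Delta/\sigma\le\theta$, it follows that $\Delta|b_3|\le4\theta^2$.

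Take $\hat z:=\sqrt n\,\zeta/(10\Delta)$, so that $\|\hat z\|^2\le n/20$. Use (6), then Fischer's inequality for the three factors of $Z$, and finally Lemma 2.1 with $t=20\Delta/\varepsilon$. This gives
$$\begin{aligned}\frac n5&\le\frac n{20}+\ln\det\Big(I+\frac{100\Delta^2}{n}\sum_{a\in A}b\otimes b\Big)\\&\le\frac n{20}+\frac n{16}+4\,\mathcal N\Big(\frac{80\Delta}\varepsilon\Big)+\ln(1+400\theta^2)+\ln(1+1600\theta^4).\end{aligned}$$
The last two terms add up to at most $6\ln(80\theta)$, and $\ln(80\theta)$ is the first term of $\mathcal N(80\Delta/\varepsilon)$. Therefore $\frac7{80}n\le10\,\mathcal N(80\Delta/\varepsilon)$, which implies the claim. □

Every set $H(y)$ contains $S^*$, so $S^*\subseteq Q\subseteq C$ at all times. We may therefore define
$$\Delta_k:=\big(\rho^2-\operatorname{dist}(x^0,Q_{k-1})^2\big)^{1/2}\le\rho.$$

**Theorem 4.1** *Assume that $S^*\ne\emptyset$ and that* (H) *holds. Then Algorithm B is well defined, and step $k$ ends after at most*
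$$1+115\,\mathcal N(80\Delta_k/\varepsilon_k)$$
*calls, with a point $x^k\in C$ such that*
$$\varphi(x^k)\le\varepsilon_k,\qquad\|x^k-x^0\|\le\operatorname{dist}(x^0,Q_k)\le\rho. \tag{12}$$
*In particular, with $\varepsilon_1=\varepsilon$, the residual $\varepsilon$ is reached after at most $1+115\,\mathcal N(80\rho/\varepsilon)$ calls. If $\varepsilon_k\to0$, then $\{x^k\}$ converges strongly to $x^*$.*

*Proof* Suppose that step $k$ has not ended after $n\ge1$ calls, so that $A$ has $n$ elements. For the current set $Q$, put $p':=P_Q(x^0)$ and $r':=\|p'-x^0\|\le\rho$. Since $p'\in Q_{k-1}$ and $p=P_{Q_{k-1}}(x^0)$,
$$\|p'-p\|^2\le r'^2-r^2\le\Delta_k^2.$$
Since $p'\in H(p)$ and $\varphi(p)>\varepsilon$, inequality (2) gives $\|p'-p\|>\sigma$. Hence, with $\eta:=\varepsilon/(2L)$,
$$2\eta\le\sigma<\|p'-p\|\le\min\{r',\Delta_k\}.$$
The point $q:=p'+(\eta/r')(x^0-p')$ belongs to $C$, and $\|q-x^0\|=r'-\eta$. Thus $\zeta:=J(q,r'-\eta)\in D$. Its first component has norm at most $\Delta_k+\eta\le\frac32\Delta_k$. Its second component is $(r'-r)-\eta$, a difference of two numbers in $[0,\Delta_k]$.

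For a vector of the form (9), we use (11), (2) and $p'\in H(y)$ to get
$$\langle a,\zeta\rangle=\langle g(y),q-y\rangle\le-\varphi(y)+L\eta<-\varepsilon/2.$$
For a vector of the form (10), the failure of the stopping test gives $\|y-x^0\|>r'$. So, by (11),
$$\langle a,\zeta\rangle=r'-\eta-\|y-x^0\|<-\varepsilon/(2L).$$
By Lemma 4.1, the next center exists and $n\le115\,\mathcal N(80\Delta_k/\varepsilon_k)$. This proves, by induction, that the step is well defined and ends as claimed.

The stopping rules give (12), and the last assertion follows from Proposition 2.1. □

For a rate of convergence in norm, we use the condition that, for some $\lambda>0$,
$$\|x-x^0\|^2+2\lambda\varphi(x)\ge\rho^2\qquad\forall x\in C. \tag{13}$$
It holds under Slater's condition, that is, when $-F(\hat x)\in\operatorname{int}K$ for some $\hat x\in C$. In that case, the Lagrange multiplier theorem [22, Sect. 8.3] provides $w\in K^*$ with $\|x-x^0\|^2+2\langle w,F(x)\rangle\ge\rho^2$ on $C$, and any positive $\lambda\ge\|w\|$ will do. The algorithm does not use $\lambda$.

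**Theorem 4.2** *In addition to the hypotheses of Theorem 4.1, let $x^0\notin S^*$ and $d_{j-1}\le\kappa j^{-s}$ for all $j\ge1$, where $s\ge0$. Take $\varepsilon_k=4^{-k}\varphi(x^0)$, and let $x^k$ be the last iterate available after $N\ge1$ calls. Then*
$$\varphi(x^k)\le c_s\,\kappa\rho\,N^{-s-1/2},$$
*where $c_s$ depends only on $s$. If* (13) *holds, then also*
$$\|x^k-x^*\|\le c_s\,\kappa\lambda\,N^{-s-1/2}.$$

*Proof* Let $\gamma:=2/(2s+1)$, and let $c$ denote constants depending only on $s$. Suppose that $\{t_i\}_{i\ge0}$ is a geometric progression with ratio $2$ or $4$, that $t_0\ge1$, and that $\kappa\Delta_i/\varepsilon_i\le t_i$ for $i\ge1$. By Theorem 4.1 and (5), step $i$ takes at most $ct_i^\gamma$ calls, so the first $k+1$ steps take at most $ct_k^\gamma$ calls. As step $k+1$ is unfinished, we conclude that
$$1/t_k\le cN^{-s-1/2}. \tag{14}$$
By (2), $\varphi(x^0)\le\kappa\rho$. Hence we may take $t_i=\kappa\rho/\varepsilon_i$, and (14) gives the first estimate.

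Under (13), the point $x^*$ minimizes the left-hand side of (13) over $C$. Strong convexity and (12) then give, for all $i\ge0$,
$$\|x^i-x^*\|^2+\big(\rho^2-\|x^i-x^0\|^2\big)\le2\lambda\varepsilon_i=:\delta_i^2.$$
Using (12) again, we get $\|x^i-x^*\|\le\delta_i$ and $\Delta_{i+1}\le\delta_i=2\delta_{i+1}$. Therefore $\Delta_i/\varepsilon_i\le4\lambda/\delta_i$ for $i\ge1$. Also $\delta_0^2\le2\lambda\kappa\rho\le2\lambda\kappa\delta_0$. So we may take $t_i=4\kappa\lambda/\delta_i$, and (14) gives the second estimate. □

We now turn to discretizations. For $i\ge1$, let $\mathcal H_i$ be a closed subspace of $\mathcal H$, let $C_i\subseteq C\cap\mathcal H_i$ be closed and convex with $x^0\in C_i$, and let $v_i\in\mathbb R^m$. The $i$th Galerkin problem, posed in $\mathcal H_i$, is to find $x\in C_i$ with $F(x)-v_i\preceq0$. Its oracle returns the restriction of $U(y)$ to $\mathcal H_i$. The vector $v_i$ permits a relaxation of the constraint and may be zero.

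**Theorem 4.3** (Mesh independence) *Assume that $S^*\neq\emptyset$, that* (H) *holds, and that the $i$th Galerkin problem has a nonempty solution set, at distance $\rho_i$ from $x^0$. Apply Algorithm B to all these problems with the same tolerances.*

(i) *On the $i$th problem, step $k$ takes at most $1+115\,\mathcal N(80\rho_i/\varepsilon_k)$ calls, where $\mathcal N$ is the function* (3) *of the original problem.*

(ii) *Suppose that $\varepsilon_k\to0$, $v_i\to0$ and $\limsup_i\rho_i\le\rho$. Then, for each $\delta>0$, there exist $N$ and $i_0$ such that, for every $i\ge i_0$, all iterates $x_i^k$ produced after the first $N$ calls lie within $\delta$ of $x^*$.*

*Proof* The $i$th problem satisfies (H) with the set $P_{\mathcal H_i}(G)$, whose widths do not exceed those of $G$. So (i) follows from Theorem 4.1.

By (12), we have $x_i^k\in C$, $\varphi(x_i^k)\le\varepsilon_k+\|v_i\|$ and $\|x_i^k-x^0\|\le\rho_i$. By Proposition 2.1, $x_i^k\to x^*$ whenever $i$ and $k$ both tend to infinity. Hence there are $i_0$ and $k_0$ with $\|x_i^k-x^*\|\le\delta$ for $i\ge i_0$ and $k\ge k_0$. Since $\{\rho_i\}$ is bounded, (i) bounds the number of calls in the first $k_0$ steps independently of $i$. □

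For a solvable instance of Example 2.1, we obtain $O(\varepsilon^{-1/2})$, $O(\varepsilon^{-1})$ and $O(\varepsilon^{-3/2})$ calls in space dimensions one, two and three. These bounds are uniform over Galerkin problems with bounded $\rho_i$.

The extension to more general problems is proposed as future work in [3]. Let $f:\mathcal H\to\mathbb R$ be convex, and let the oracle also return a subgradient of $f$. To minimize $f$ over $S^*$, fix $\varepsilon>0$, and redefine $g(y)$ to be that subgradient whenever $\varphi(y)\le\varepsilon$. Then run the loop of Algorithm B with $p=x^0$ and $r=0$, always adding the vector in (9) and omitting the stopping tests.

**Theorem 4.4** *Assume* (H)*, assume that the returned subgradients of $f$ also lie in $G$, and let $\bar x$ minimize $f$ over $S^*$. Within $1+115\,\mathcal N(80\|\bar x-x^0\|/\varepsilon)$ calls, this procedure examines a point $y\in C$ with $\varphi(y)\le\varepsilon$ and $f(y)\le f(\bar x)+\varepsilon$.*

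*Proof* Suppose that none of the first $n$ points, including $x^0$, has both properties. Each of them satisfies $\langle g(y),y-\bar x\rangle>\varepsilon$, by (2) or by the subgradient inequality for $f$. For $y=x^0$, this gives $\Delta:=\|\bar x-x^0\|>\sigma\ge\varepsilon/L$. Now Lemma 4.1, with $\zeta=J(\bar x,\Delta)$, shows that the next point is defined and that $n\le115\,\mathcal N(80\Delta/\varepsilon)$. □

## 5 Lower Bounds

In this section, $G$ is bounded, convex and symmetric. Passing to the symmetric convex hull does not change the widths.

Consider the instances of (1) with $K=\mathbb R_+$, $C=\mathcal H$, $x^0=0$ and $\rho\le R$, and with all subgradients in $G$. An instance includes the rule by which its oracle selects subgradients. Let $\operatorname{Comp}(G,R,\varepsilon)$ be the least $N$ such that some randomized method, on each of these instances, examines a point with $\varphi\le\varepsilon$ within $N$ calls with probability at least $\frac23$. The method may depend on $G$, $R$ and $\varepsilon$, and its memory and computations are unrestricted.

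**Lemma 5.1** *Let $g_1,\dots,g_n\in G$ and $u_1,\dots,u_n\in\mathcal H$ be biorthogonal. Let $l_1,\dots,l_n$ be positive integers with $9^{l_j}\varepsilon\|u_j\|\le R/\sqrt n$, and put $l:=\sum_jl_j$. Then $\operatorname{Comp}(G,R,\varepsilon)\ge1+l/2$.*

*Proof* Take independent uniform signs $\beta_{ji}$, for $1\le j\le n$ and $1\le i\le l_j$. Put $h_{ji}:=9^{l_j}3^{-i}\varepsilon$, $c_{j0}:=0$ and $c_{ji}:=c_{j,i-1}+\beta_{ji}h_{ji}$. Define
$$\begin{aligned}\ell_{ji}(x)&:=3^{1-i}\Big(\tfrac12h_{ji}-\beta_{ji}\big(\langle g_j,x\rangle-c_{j,i-1}\big)\Big),\\ \bar\ell_{ji}(x)&:=3^{1-i}\Big(\tfrac12h_{ji}+\big|\langle g_j,x\rangle-c_{j,i-1}\big|\Big).\end{aligned}$$
Let $F:=\max_{j,i}\ell_{ji}$. The oracle returns the gradient of the first maximal piece in the lexicographic order of $(j,i)$. All subgradients of $F$ lie in $G$.

Since $\sum_{i'>i}h_{ji'}\le h_{ji}/2$, the point $x_\beta:=\sum_jc_{j,l_j}u_j$ satisfies $F(x_\beta)\le0$. Moreover,
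$$\mathbb E\|x_\beta\|^2=\sum_{j,i}h_{ji}^2\|u_j\|^2\le R^2/8.$$
So $\rho\le R$ with probability at least $\frac78$.

The function $\bar\ell_{ji}$ depends only on the signs preceding $\beta_{ji}$ in row $j$. Using $|c_{ji}-c_{j,i-1}|=h_{ji}$ and $\frac13(\frac16+1)\le\frac12$, we find that
$$\ell_{ji}\le\bar\ell_{ji},\qquad\bar\ell_{j,i+1}\le\bar\ell_{ji},\qquad\bar\ell_{ji}\ge\tfrac32\varepsilon. \tag{15}$$

We answer a call at $x$ by disclosing signs one at a time. Consider the first hidden sign of each unfinished row. Among these, disclose the one with the largest $\bar\ell_{ji}(x)$, breaking ties by the smallest $j$. The disclosure is a *hit* if $\beta_{ji}=-\operatorname{sgn}(\langle g_j,x\rangle-c_{j,i-1})$, where $\operatorname{sgn}0:=1$. Continue until a hit occurs or no hidden sign remains.

After a hit, $F(x)\ge\ell_{ji}(x)=\bar\ell_{ji}(x)>\varepsilon$. By (15), every piece with a hidden sign has value at most $\ell_{ji}(x)$ at $x$, and its value is strictly smaller if it precedes $(j,i)$. Hence the answer of the oracle is determined by the disclosed signs. The same is true when no hidden sign remains.

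Fix the random choices of the method. The signs disclosed so far determine which sign is disclosed next and which of its values is a hit. Therefore the hidden signs remain independent and uniform, and each disclosure is a hit with conditional probability $\frac12$. After the first $N$ calls, continue with calls at $0$ until all signs are disclosed. The total number $X$ of hits is then binomial with parameters $l$ and $\frac12$.

If one of the first $N$ points has $F\le\varepsilon$, then its call ends without a hit and with all signs disclosed. Each earlier call has at most one hit, so $X\le N-1$. For $N=\operatorname{Comp}(G,R,\varepsilon)$, this event has probability at least $\frac78\cdot\frac23>\frac12$. Since $\mathbb P(X<l/2)\le\frac12$, we get $N-1\ge l/2$. □

By an *ellipsoid* we now mean a set $\{\sum_j\xi_j\kappa_{j-1}e_j:\sum_j\xi_j^2\le1\}$, where $\{e_j\}$ is a finite or infinite orthonormal system and $\kappa_0\ge\kappa_1\ge\cdots\ge0$. Its widths are $d_n=\kappa_n$, because it lies within $\kappa_n$ of $\operatorname{span}\{e_1,\dots,e_n\}$ and contains an $(n+1)$-dimensional ball of radius $\kappa_n$. Thus every sequence of widths is realized by an ellipsoid.

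**Theorem 5.1** *Let $t:=R/(15\varepsilon)$.*

(i) *If $G$ is an ellipsoid, then $\operatorname{Comp}(G,R,\varepsilon)\ge1+\frac15\mathcal N(t)$.*

(ii) *For every bounded symmetric convex set $G$,*
$$\operatorname{Comp}(G,R,\varepsilon)\ge1+\frac15\max_{n\ge1}\ n\ln_+\frac{t\,d_{n-1}}{\sqrt n}.$$

*Proof* (i) Let $n$ be the number of nonzero terms of $\mathcal N(t)$. We may assume that $n\ge1$, so $td_{n-1}>\sqrt n$. For $j\le n$, take $g_j=d_{j-1}e_j$, $u_j=e_j/d_{j-1}$ and $l_j=\lfloor\log_9(15td_{j-1}/\sqrt n)\rfloor\ge1$. These satisfy the hypotheses of Lemma 5.1, and
$$l\ln9\ge\sum_{j=1}^n\ln\frac{5td_{j-1}}{3\sqrt n}=\mathcal N(t)+n\ln\frac53-\frac12\ln\frac{n^n}{n!}\ge\mathcal N(t),$$
because $n^n/n!\le e^n$ and $\ln\frac53>\frac12$. The claim follows from $2\ln9<5$.

(ii) Take $n$ with $\theta:=td_{n-1}/\sqrt n>1$. The supremum of the volumes of the parallelepipeds spanned by $n$ elements of $G$ is finite and positive. Choose $g_1,\dots,g_n\in G$ attaining at least $\frac35$ of it, and let $V_j$ be the span of the $g_i$ with $i\ne j$. Comparing with the volume obtained when $g_j$ is replaced by any $g\in G$, we see that
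$$\operatorname{dist}(g_j,V_j)\ge\tfrac35\sup_{g\in G}\operatorname{dist}(g,V_j)\ge\tfrac35d_{n-1}.$$
The dual basis in $\operatorname{span}\{g_1,\dots,g_n\}$ therefore satisfies $\|u_j\|=1/\operatorname{dist}(g_j,V_j)\le5/(3d_{n-1})$. Apply Lemma 5.1 with $l_j=\lfloor\log_9(9\theta)\rfloor\ge\max\{1,\log_9\theta\}$. □

If $\mathcal N(t)$ has $n\ge1$ nonzero terms, then $n\le L^2t^2$, and $\mathcal N(t)$ is at most $1+\ln n$ times the maximum in (ii). So, for each individual set $G$, Theorem 4.1 is sharp up to its constants and a logarithmic factor. For bounds of power type, this factor disappears.

**Corollary 5.1** *Let $G$ be bounded, convex and symmetric. Suppose that, for some $R,\alpha,\gamma>0$, we have $\operatorname{Comp}(G,R,\varepsilon)\le1+\alpha(R/\varepsilon)^\gamma$ for all $\varepsilon>0$. Then, on every solvable problem satisfying* (H) *with this set, Algorithm B with $\varepsilon_1=\varepsilon$ reaches the residual $\varepsilon$ within*
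$$1+1600\,\alpha\,(1200\rho/\varepsilon)^\gamma$$
*calls.*

*Proof* Put $w_n:=d_{n-1}/\sqrt n$ and $b:=5\alpha\,15^\gamma$. By Theorem 5.1(ii), $n\ln_+(tw_n)\le bt^\gamma$ for all $n$ and all $t>0$. When $w_n>0$, the choice $t=e^{1/\gamma}/w_n$ gives $w_n^\gamma\le e\gamma b/n$. Hence, by (4),
$$\mathcal N(t)\le\frac1\gamma\sum_{n\ge1}\ln_+\frac{e\gamma bt^\gamma}{n}\le ebt^\gamma.$$
Insert this in Theorem 4.1, and note that $575e<1600$. □

Finally, we show that the rate of strong convergence in Theorem 4.2 cannot be improved.

**Proposition 5.1** *Let $G$ be an ellipsoid, $\lambda>0$ and $N\ge1$, with $d_{4N-1}>0$. For every randomized method that makes $N$ calls and returns a point $\hat x$, there is a scalar instance with subgradients in $G$, satisfying Slater's condition and* (13)*, such that*
$$\big(\mathbb E\|\hat x-x^*\|^2\big)^{1/2}\ge\frac{\lambda\,d_{4N-1}}{\sqrt{8N}}.$$

*Proof* Put $n:=4N$, $d:=d_{n-1}$ and $h:=\lambda d^2/n$. With $C=\mathcal H$, $x^0=0$ and independent uniform signs $\beta_j$, let
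$$F(x):=\max_{j\le n}\big(h-\beta_jd\langle e_j,x\rangle\big).$$
Slater's condition holds, $x^*=(h/d)\sum_j\beta_je_j$, and $\rho^2=\lambda h$. Bounding the maximum from below by the mean gives $\lambda\varphi(x)\ge\rho^2-\langle x^*,x\rangle$, which implies (13).

This is the family in the proof of Lemma 5.1 with $g_j=de_j$, $l_j=1$ and $\varepsilon=2h/3$. Each call discloses at most two signs on average, so on average at least $n/2$ signs remain hidden. The hidden signs are conditionally uniform. Averaging also over the signs, we obtain
$$\mathbb E\|\hat x-x^*\|^2\ge\frac n2\Big(\frac hd\Big)^2=\frac{\lambda^2d^2}{8N}.$$
Some choice of the signs attains at least this average. □

*Remark 5.1* The lower bounds hold for every closed, convex and pointed cone $K\ne\{0\}$. The point of least norm in the convex hull of the unit vectors of $K$ is a nonzero element of $K\cap K^*$. If $v$ is its normalization, then $x\mapsto F(x)v$ has the same solutions, residual and information as the scalar function $F$, and it satisfies (H) with the same $G$. Condition (13) is preserved, although Slater's condition need not be. Theorem 5.1 also holds for unconstrained minimization, as one sees by replacing $F$ with $\max\{F,0\}$.

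## 6 Final Remarks

Under (H), the Kolmogorov widths of the subgradients determine the worst-case number of oracle calls needed to solve a vector convex inequality, up to absolute constants in the count and in the tolerance. This number is attained, without knowledge of the widths, by a strongly convergent and mesh independent algorithm.

Our bounds count calls, not arithmetic operations. Each pass of the loop solves the convex problem (7) and computes a projection onto $Q$, so it costs more than an iteration of the method in [3]. When $C=\mathcal H$, the first component of the center lies in the span of $p-x^0$ and the vectors $g(y)$. The sizes of both subproblems then depend only on $m$ and on the number of calls, and the mesh enters only through inner products and linear combinations. The method is thus suited to problems in which a call is expensive, as when it requires solving a differential equation.

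Old constraints need not be kept from one step to the next. At the start of step $k$, the set $Q_{k-1}$ may be replaced by the intersection of $C$ with the halfspace $\{x:\langle x-p,x^0-p\rangle\le0\}$ used in [3]. That set contains $S^*$ and has the same nearest point $p$, so the proofs are unchanged.

We do not know whether the logarithmic factor between Theorem 4.1 and Theorem 5.1(ii) can be removed for every individual set $G$ and every tolerance.
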